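\documentclass[12pt]{article}
\usepackage[width=170mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dvol}{\,d\mathrm{vol}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\Ext}{Ext}

\title{When Is an Atomic Gradient Flow a Flow in the Banach Space?\\ Simplices and Jordan Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

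\begin{document}
\maketitle

\begin{abstract}
\noindent An Atomic Gradient Flow (AGF) writes an element $u_0$ of a Banach space as a combination of extremal points of the unit ball of a regularizer, and then moves the weights and the points. We ask when the resulting curve $u_t$ depends on $u_0$ only, and not on the chosen decomposition. For the product metric on weights and atoms this never happens. For the cone metric two instances are familiar: measures, with the Hellinger--Kantorovich geometry, and positive semidefinite matrices, with the Bures--Wasserstein geometry. We prove two converse results.

If the atoms span a finite-dimensional space and carry an arbitrary geodesic metric, the flow is independent of the decomposition exactly when the atoms are the primitive idempotents of a simple Euclidean Jordan algebra, with the angle metric. Smoothness and symmetry are conclusions here. If the atoms form a smoothly embedded closed Riemannian manifold with infinite-dimensional span, the flow depends continuously on $u_0$ and its mass, in a weak* sense, exactly when Choquet representations are unique. The second result rests on a Stone--Weierstrass theorem for the non-associative product $fg+\frac14\langle\nabla f,\nabla g\rangle$, which we prove with microlocal defect measures.
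\end{abstract}

\tableofcontents

\section{Introduction}

A convex problem over a large space is often solved by writing the unknown as a sum of simple elements and running gradient descent on these. Particle methods for measures \cite{CB,C} and factorization methods for positive semidefinite matrices \cite{BM} are of this type. Amend, Carioni and Zemas \cite{ACZ} have given a general version. To minimize
\[
J(u)=\F(Ku)+\RR(u)
\]
over a Banach space $\M$, they choose a set $\B$ of extremal points of $\{\RR\le1\}$ and a metric on it, and follow the metric gradient flow of $J(u)$ in the variables $(c^j,x^j)$ of the representation
\begin{equation}\label{eq:sparse}
u=\frac1n\sum_{j=1}^n(c^j)^2x^j,\qquad c^j\ge0,\quad x^j\in\B.
\end{equation}
This is the \emph{Atomic Gradient Flow} (AGF). Their main theorem lifts it, by means of Choquet's theorem, to a Wasserstein gradient flow.

We look in the opposite direction. Every AGF traces a curve $u_t$ in $\M$, and this curve is what the original problem sees. But \eqref{eq:sparse} is usually far from unique. \emph{For which regularizers and which metrics does $u_0$ determine $u_t$?} When this holds for all data $(\F,K)$, we call the AGF \emph{intrinsic}. Only then is it a dynamical system in $\M$. Otherwise the decomposition of $u_0$ is an additional input of the method.

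Two mechanisms are known, both for the cone metric on weights and atoms. For measures, the Choquet representation is unique, and the particles follow a Hellinger--Kantorovich gradient flow \cite{C,LMS}. For positive semidefinite matrices, a decomposition into matrices of rank one is not unique at all. Nevertheless $u_t$ solves the closed equation $\dot u=-2(Vu+uV)$, where $V$ is the gradient of $J$ \cite{GWBNS}. The underlying geometry is that of Bures and Wasserstein \cite{BJL}. We show that, in two broad settings, nothing else can occur, provided that matrices are understood in the sense of Jordan algebras.

After the preliminaries in Section~\ref{sec:setting}, we formulate the problem in Section~\ref{sec:intrinsic}. There we show that the product metric of \cite{ACZ} never gives an intrinsic flow, which leads us to the cone metric.

Section~\ref{sec:finite} contains the first main result, Theorem~\ref{thm:finite}. Let $\B$ span a finite-dimensional space. As in \cite{ACZ}, it is just a compact geodesic space, on which linear functionals have bounded derivatives up to order two along geodesics. Then the conic AGF is intrinsic if and only if $\B$ is the set of primitive idempotents of a simple Euclidean Jordan algebra and
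\[
d(x,y)=\arccos\sqrt{\tr(x\circ y)}.
\]
So $\B$ must be a round sphere or a projective space over $\R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$, and even the scale of the metric is determined.

Section~\ref{sec:infinite} contains the second main result, Theorem~\ref{thm:infinite}. If $\B$ is a smoothly embedded closed Riemannian manifold with infinite-dimensional span, then the conic AGF is intrinsic, stably under weak* limits, if and only if $\B$ generates a simplex. We deduce this from a statement about function spaces, Theorem~\ref{thm:SW}. A unital space of smooth functions that embeds a closed connected manifold, and whose closure is invariant under its own weighted gradient flows, is either dense or a finite-dimensional Jordan algebra. Examples are discussed in Section~\ref{sec:examples}.

Several earlier works are close to our question. Marcotte, Peyr\'e and Gribonval \cite{MPG}, from whom we take the word ``intrinsic'', study when the training of a given network architecture closes in lifted variables, with a metric that may depend on the initialization. Peyr\'e \cite[Proposition~16.32]{P} characterizes the scalar moments that close under Wasserstein flows by an eikonal equation. Theorem~\ref{thm:SW} answers the analogous question for Hellinger--Kantorovich flows and separating families of moments of any size. Borsoni \cite{Bo} studies a static counterpart, namely quotients of Wasserstein distances by the barycenter map.

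The passage from a Jordan algebra to a Riemannian geometry on its states is well known \cite{AS,CJS}; we go the other way. The closest results in that direction are the Koecher--Vinberg theorem \cite{FK} and the theorem of Barnum, Ududec and van de Wetering \cite{BUW}. They recognize a finite-dimensional homogeneous cone as a cone of squares if it is self-dual, respectively if its normalized symmetries act transitively on the pure states. We assume none of these properties, we also determine the metric, and we treat infinite-dimensional cones. To our knowledge, no classification of intrinsic flows has been given before.

\section{Setting and Preliminaries}\label{sec:setting}

Let $\M$ be the dual of a separable Banach space $\C$. Let $\RR:\M\to[0,\infty]$ be convex and positively one-homogeneous, with weak*-compact unit ball $B$. We fix a weak*-compact set $\B\subset\Ext(B)\setminus\{0\}$ with at least two points, and a dense subspace $\C_0\subset\C$. Elements of $\C_0$ are regarded as functions on $\B$, and
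\[
A:=\{x\mapsto a+\langle x,p\rangle:\ a\in\R,\ p\in\C_0\}\subset C(\B)
\]
is the space of \emph{observables}. It separates points. Its uniform closure is denoted by $E$. We always assume the following.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} $d$ is a geodesic metric on $\B$ that induces the weak* topology.
\item\label{H2} $\RR(\sum_j\alpha^jx^j)=\sum_j\alpha^j$ for all finite families $\alpha^j\ge0$, $x^j\in\B$.
\item\label{H3} Every $f\in A$ is of class $C^{1,1}$ along unit-speed geodesics, with first and second derivatives bounded by a constant depending only on $f$.
\end{enumerate}
This is the setting of \cite{ACZ}, with assumptions (A6)--(A8) there, except that we require the points of $\B$ to be extremal and not only limits of extremal points. By \emph{data} we mean $K=(p_1,\dots,p_m)\in\C_0^m$ and a convex function $\F\in C^2(\R^m)$ that is bounded below.

\subsection{Atomic Gradient Flows}

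We consider two metrics on $\Omega:=[0,\infty)\times\B$, the \emph{product metric} of \cite{ACZ} and the \emph{cone metric} of \cite{C,LMS}:
\[
d_\Omega^2=|c-\tilde c|^2+d^2(x,\tilde x),\qquad
d_\Omega^2=|c-\tilde c|^2+4c\tilde c\,\sin^2\big(\tfrac12\min\{d(x,\tilde x),\pi\}\big).
\]
In the second case $\{0\}\times\B$ is collapsed to a point. We put $\omega(c):=1$ in the first case and $\omega(c):=c$ in the second. The space $\Omega^n$ carries the metric $(\frac1n\sum_jd_\Omega^2(z^j,\tilde z^j))^{1/2}$. For $\z=(c^j,x^j)_{j=1}^n$ we define $u$ by \eqref{eq:sparse} and set
\[
J_n(\z):=J(u),\qquad \mu:=\frac1n\sum_{j=1}^n(c^j)^2\delta_{x^j}.
\]
Then $u$ is the barycenter of $\mu$, and $\RR(u)=\mu(\B)$ by \ref{H2}.

For a locally Lipschitz function $F$ on a metric space, the slope and the pointwise Lipschitz constant are
\[
|\partial F|(z):=\limsup_{\tilde z\to z}\frac{(F(z)-F(\tilde z))^+}{\mathrm{dist}(z,\tilde z)},\qquad
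\lip F(z):=\limsup_{\tilde z\to z}\frac{|F(z)-F(\tilde z)|}{\mathrm{dist}(z,\tilde z)}.
\]
An absolutely continuous curve is a \emph{curve of maximal slope} if $-2\frac d{dt}F(z_t)\ge|z_t'|^2+|\partial F|^2(z_t)$ almost everywhere, or equivalently if
\begin{equation}\label{eq:cms}
-\tfrac d{dt}F(z_t)=|z_t'|^2=|\partial F|^2(z_t)\quad\text{for a.e. }t.
\end{equation}

\begin{defin}
An \emph{AGF} is a curve of maximal slope of some $J_n$ on an interval $[0,T]$. We speak of \emph{product} or \emph{conic} AGFs according to the metric.
\end{defin}

Along an AGF the mass $\RR(u_t)$ is at most $J(u_0)-\inf\F$. For $f\in A$ we write $\hat f(c,x):=c^2f(x)$. The next lemma is proved in Appendix~\ref{app}.

\begin{lem}[One particle]\label{lem:one}
Let $f\in A$ and $T>0$. For either metric, every $z_0\in\Omega$ is the initial point of a curve of maximal slope of $\hat f$ on $[0,T]$. Such a curve is constant if $c_0=0$. Otherwise $c_t>0$ for all $t$ and, almost everywhere,
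\begin{equation}\label{eq:one}
\dot c_t=-2c_tf(x_t),\qquad |x_t'|=\frac{c_t^2}{\omega(c_t)^2}|\partial f|(x_t),\qquad \tfrac d{dt}f(x_t)=-|\partial f|(x_t)\,|x_t'|.
\end{equation}
For the cone metric, $\Omega$ is geodesic, $|\partial\hat f|$ is a lower semicontinuous strong upper gradient, and
\begin{equation}\label{eq:slope}
|\partial\hat f|^2=c^2\big(4f^2+|\partial f|^2\big),\qquad(\lip\hat f)^2=c^2\big(4f^2+(\lip f)^2\big).
\end{equation}
\end{lem}

\begin{rem}[Linear problems]\label{rem:linear}
Let $f=1+p$ with $p\in\C_0$. Take $K=p$, and let $\F(y)=y$ for $y\ge-R$. Then $J_n=\frac1n\sum_j\hat f(z^j)$ on $\{Ku>-R\}$, and there $|\partial J_n|^2\le\frac1n\sum_j|\partial\hat f|^2(z^j)$ by the Cauchy--Schwarz inequality. Hence any $n$ curves from Lemma~\ref{lem:one} form an AGF if $R$ is large. By \eqref{eq:one}, $R$ can be chosen in terms of $f$, $T$ and a bound on the initial mass. We call these the \emph{AGFs with potential $f$}.
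\end{rem}

\subsection{The Riemannian case}

The following assumption is in force only where we say so.
\begin{enumerate}[label=(H\arabic*),start=4]
\item\label{H4} $(\B,d)$ is a closed connected smooth Riemannian manifold, $A\subset C^\infty(\B)$, and the differentials of the observables span every cotangent space.
\end{enumerate}
Under \ref{H4}, put $V_t:=1+\sum_i\partial_i\F(Ku_t)p_i\in A$. At $\z_t$, the functional $J_n$ has the same first variation as $\frac1n\sum_j\hat V_t(z^j)$. Completing squares as in Appendix~\ref{app} shows that conic AGFs solve
\begin{equation}\label{eq:ode}
\dot c^j_t=-2c^j_tV_t(x^j_t),\qquad\dot x_t^j=-\nabla V_t(x^j_t),
\end{equation}
particles of weight zero being ignored. For smooth $f,g$ define
\[
L_fg:=f*g:=fg+\tfrac14\langle\nabla f,\nabla g\rangle .
\]
Then \eqref{eq:ode} gives
\begin{equation}\label{eq:weak}
\frac d{dt}\int g\,d\mu_t=-4\int V_t*g\,d\mu_t .
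\end{equation}
If $\phi_t$ is the flow of $\frac14\nabla f$, then $L_f$ generates the group
\begin{equation}\label{eq:group}
e^{tL_f}g(x)=\exp\Big(\int_0^tf(\phi_s(x))\,ds\Big)\,g(\phi_t(x)),\qquad g\in C(\B).
\end{equation}
Conic AGFs with potential $f$ satisfy $\int g\,d\mu_t=\int e^{-4tL_f}g\,d\mu_0$.

\subsection{Euclidean Jordan algebras}\label{sub:jordan}

A Euclidean Jordan algebra is a finite-dimensional real unital commutative algebra $(\V,\circ)$ whose multiplication operators $M_f$ satisfy $[M_f,M_{f\circ f}]=0$ and are symmetric for some inner product. We use the following facts from \cite[Chapters III--V]{FK} and \cite{H}.

The trace form $\tr(f\circ g)$ is such an inner product. Every $f$ can be written as $\sum_i\lambda_ie_i$, with orthogonal primitive idempotents $e_i$ that sum to the unit. The cone of squares is self-dual for the trace form. The extremal points of its base $\{\tr=1\}$ are the primitive idempotents. A linear automorphism of this cone that fixes the unit is an algebra automorphism, and so preserves the trace form.

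Every $\V$ is a direct sum of simple algebras, and each primitive idempotent lies in one summand. If $\V\ne\R$ is simple, its primitive idempotents form a closed connected analytic manifold $\mathcal P$, with tangent space $\{v:x\circ v=v/2\}$ at $x$. For the Riemannian metric $\frac12\tr(v\circ v)$ the distance is
\begin{equation}\label{eq:angle}
d_0(x,y)=\arccos\sqrt{\tr(x\circ y)} .
\end{equation}
The manifolds that arise are $S^k$, $\R P^k$, $\mathbb CP^k$, $\mathbb HP^k$ and $\mathbb OP^2$, with their standard metrics scaled to diameter $\pi/2$.

Identify $f\in\V$ with the function $x\mapsto\tr(f\circ x)$ on $\mathcal P$. The operator $M_x$ has eigenvalues in $\{0,\frac12,1\}$, and its $1$-eigenspace is $\R x$. If $v$ is the component of $f$ in the $\frac12$-eigenspace, then $\nabla f(x)=2v$ and $\tr(f\circ(f\circ x))=f(x)^2+\frac12\tr(v\circ v)$. Polarization gives the familiar identity (cf.\ \cite{AS})
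\begin{equation}\label{eq:star}
f\circ g=f*g\quad\text{on }\mathcal P.
\end{equation}

\section{Formulation of intrinsic flows}\label{sec:intrinsic}

\begin{defin}\label{def:intrinsic}
The AGF is \emph{intrinsic} if, for all data, any two AGFs on $[0,T]$ with $u_0=\tilde u_0$ satisfy $u_t=\tilde u_t$ for all $t$. Their numbers of particles may differ.

It is \emph{stably intrinsic} if the following holds for all data and any two sequences of AGFs on $[0,T]$. Whenever $(u_0^k,\RR(u_0^k))$ and $(\tilde u_0^k,\RR(\tilde u_0^k))$ have a common weak* limit in $\M\times\R$, the difference $(u_t^k,\RR(u_t^k))-(\tilde u_t^k,\RR(\tilde u_t^k))$ tends weakly* to zero for every $t$.
\end{defin}

The second property implies the first. Since the masses are bounded, its conclusion means that $\int g\,d(\mu_t^k-\tilde\mu^k_t)\to0$ for all $g\in A$.

We say that $\B$ \emph{generates a simplex} if distinct probability measures on $\B$ have distinct barycenters. By the Hahn--Banach theorem, this is equivalent to $E=C(\B)$.

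\begin{rem}
In infinite dimensions, finite decompositions may miss the non-uniqueness altogether, which is why the stable notion is needed. For example, let $\C=\{g\in C(S^1):\int g\cos2\vartheta\,d\vartheta=0\}$, let $\RR$ be the dual norm, and let $\B$ consist of the point evaluations. These are linearly independent, but $\B$ does not generate a simplex.
\end{rem}

\subsection{The product metric}

\begin{prop}\label{prop:product}
The product AGF is never intrinsic. If it satisfies the condition for being stably intrinsic for AGFs with equal initial weights, $c_0^1=\dots=c_0^n$, then $\B$ generates a simplex.
\end{prop}

\begin{proof}
Let $f\in1+\C_0$ and $x\in\B$. Consider AGFs with potential $f$ that start from the particle $(1,x)$ and from the pair $(\sqrt2,x),(0,x)$. Both have $u_0=x$. If their curves in $\M$ agree, the two particles of positive weight satisfy $\tilde x_t=x_t$ and $\tilde c_t^2=2c_t^2$. By \eqref{eq:one}, they do not move and $|\partial f|(x)=0$. By \ref{H3} and \cite[Corollary~2.4.10]{AGS}, $|\partial f|$ is a strong upper gradient. So for an intrinsic AGF every observable would be constant, which is false.

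For the second claim let $\eta\neq0$ be a signed measure annihilating $A$, scaled so that $\eta^\pm$ are probability measures. Approximate $\eta^\pm$ narrowly by empirical measures, and give all particles the initial weight $s\in(0,1]$. By \eqref{eq:one}, for $g\in A$ and $t\le1$,
\[
c_t^2g(x_t)=s^2e^{-4tf(x_0)}g(x_0)+O(s^4),
\]
uniformly in $x_0$. The hypothesis yields $\int e^{-4tf}g\,d\eta=O(s^2)$, so this integral vanishes. Differentiating at $t=0$ gives $\int fg\,d\eta=0$. Thus $E$ is an algebra, and $E=C(\B)$ by the Stone--Weierstrass theorem.
\end{proof}

The first obstruction is that the speed of an atom in \eqref{eq:one} depends on its weight. It disappears exactly when $\omega(c)$ is proportional to $c$, and the constant can be absorbed into $d$. \emph{From now on all AGFs are conic.}

\subsection{Two sufficient conditions}

The next proposition records the two known mechanisms.

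\begin{prop}\label{prop:suff}
The AGF is stably intrinsic in each of the following cases.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $(\B,d)=(\mathcal P,d_0)$ for a simple Euclidean Jordan algebra structure on $\operatorname{span}\B$.
\item \ref{H4} holds and $\B$ generates a simplex.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Here \ref{H4} holds, and \eqref{eq:weak} and \eqref{eq:star} give $\dot u_t=-4V_t\circ u_t$. The right-hand side is a locally Lipschitz function of $u_t$, and $u_t$ stays bounded.

(ii) For two AGFs with bounded initial masses, let $\Delta_t$ be the bounded Lipschitz distance between $\mu_t$ and $\tilde\mu_t$. By \eqref{eq:ode}, $\int g\,d\mu_t=\int w_t(x)g(\psi_t(x))\,d\mu_0(x)$, where $\psi_t$ is the flow of $-\nabla V_t$ and $w_t=\exp(-4\int_0^tV_s(\psi_s)\,ds)$. These maps are uniformly bounded and Lipschitz in $x$. They differ from $\tilde\psi_t,\tilde w_t$ by at most $C\int_0^t|Ku_s-K\tilde u_s|\,ds$. Hence $\Delta_t\le C\Delta_0+C\int_0^t\Delta_s\,ds$, and $\Delta_t\le C'\Delta_0$. For sequences as in Definition~\ref{def:intrinsic}, $E=C(\B)$ implies $\Delta_0^k\to0$.
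\end{proof}

\section{The finite-dimensional case}\label{sec:finite}

In this section $\V:=\operatorname{span}\B$ is finite-dimensional. We do not assume \ref{H4}.

\begin{thm}\label{thm:finite}
Assume \ref{H1}--\ref{H3} and $\dim\V<\infty$. The following are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The AGF is intrinsic.
\item The AGF is stably intrinsic.
\item $\V$ is a simple Euclidean Jordan algebra for some product $\circ$, the set of its primitive idempotents is $\B$, and $d$ is the metric \eqref{eq:angle}.
\end{enumerate}
\end{thm}

By Proposition~\ref{prop:suff}, only (a)$\Rightarrow$(c) remains. We first show that linear problems have linear flows. Their generators need not depend linearly on the potential, since $d$ might be a Finsler metric or worse. We therefore average them to obtain a bilinear product, prove that it is a Jordan product, and finally show that the averaging has changed nothing.

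By \ref{H2}, the function $1$ on $\B$ extends linearly to $\V$. Since $\C_0$ is dense, it follows that $A=\V^*$ and that every $f\in A$ is a potential as in Remark~\ref{rem:linear}. We identify $(c,x)\in\Omega$ with $c^2x\in\V$, so that $\hat f(z)=\langle z,f\rangle$. Put
\begin{equation}\label{eq:g}
A_+:=\{f\in A:f\ge0\},\qquad \mathfrak g:=\{S\in\mathrm{End}(A):e^{tS}A_+\subset A_+\text{ for all }t\in\R\}.
\end{equation}
Thus $\mathfrak g$ is the Lie algebra of the closed group of linear automorphisms of $A_+$.

\subsection{Linear problems have linear flows}

The first step of the next proof follows an idea from quantum mechanics: an evolution that does not depend on the decomposition of a mixed state is linear \cite{Gi}.

\begin{lem}\label{lem:L}
If the AGF is intrinsic, there are operators $L_f\in\mathfrak g$, $f\in A$, with the following properties. For all $f,g\in A$, with $Q(f):=L_ff$, we have pointwise on $\B$
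\begin{gather}
|\partial f|=\lip f,\qquad Q(f)=f^2+\tfrac14(\lip f)^2,\label{eq:Q}\\
Q(f+g)\ge Q(f)+2L_fg,\qquad L_f1=f.\label{eq:sub}
\end{gather}
\end{lem}

\begin{proof}
Definition~\ref{def:intrinsic} for one particle shows that the curves of Lemma~\ref{lem:one} are unique. They define a semigroup $\Phi^f_t$ on $\Omega$. It is positively homogeneous, because dilations of the cone preserve \eqref{eq:cms}. If two finite sums of elements of $\Omega$ agree, we may add zeros until they have the same length. By Remark~\ref{rem:linear}, the sums of the images under $\Phi_t^f$ then agree too. So $\Phi^f_t$ extends to a continuous semigroup of linear maps of $\V$, and there is $L_f\in\mathrm{End}(A)$ with
\[
\langle\Phi_t^fu,g\rangle=\langle u,e^{-4tL_f}g\rangle .
\]

Let $z_t=\Phi^f_tz$ and $a:=4\langle z,Q(f)\rangle$. By \eqref{eq:cms},
\[
|z_t'|^2=|\partial\hat f|^2(z_t)=4\langle z_t,Q(f)\rangle\quad\text{for a.e. }t.
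\]
Lower semicontinuity gives $|\partial\hat f|^2(z)\le a$. Moreover
\begin{equation}\label{eq:short}
d_\Omega(z_t,z)=t\sqrt a+o(t)\ \text{ at most},\qquad\hat f(z)-\hat f(z_t)=ta+o(t),
\end{equation}
which gives the opposite inequality. Hence $|\partial\hat f|$ is continuous. A continuous upper gradient on a geodesic space dominates the pointwise Lipschitz constant, so $|\partial\hat f|=\lip\hat f$. With \eqref{eq:slope} this proves \eqref{eq:Q}.

In particular $\hat f$ and $-\hat f$ have the same slope. Reversing time in \eqref{eq:cms} shows that $\Phi_t^{-f}\Phi_t^f=\mathrm{id}$. Both maps preserve $\Omega$, so $L_f\in\mathfrak g$.

Finally take $z=(1,x)$ and $h\in A$. Differentiating $\hat h(z_t)$ at $t=0$ and using \eqref{eq:short}, we get $4|L_fh(x)|\le\lip\hat h(z)\lip\hat f(z)$. Thus
\[
2L_fh\le2\sqrt{Q(f)Q(h)}\le Q(f)+Q(h).
\]
For $h=f+g$ this is the inequality in \eqref{eq:sub}. For a constant $g=s$ it reads $2sf+s^2\ge2sL_f1$, and letting $s\to0$ from both sides gives $L_f1=f$.
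\end{proof}

\subsection{Construction of a Jordan product}

We now average, much as one does to associate a Riemannian metric with a Finsler metric. Below, $f^2$ always denotes the pointwise square.

\begin{lem}[Averaging]\label{lem:average}
If the AGF is intrinsic, $A$ has a commutative bilinear product $\circ$ with unit $1$ such that
\begin{equation}\label{eq:hyp}
M_g\in\mathfrak g\quad\text{and}\quad g\circ g\ge g^2\qquad\text{for all }g\in A .
\end{equation}
If $(g\circ g)(x)=g(x)^2$, then $\lip g(x)=0$.
\end{lem}

\begin{proof}
For $x\in\B$, the function $s_x(f):=(\lip f(x))^2$ is the square of a seminorm on $A$. Hence $Q:A\to A$ is locally Lipschitz and two-homogeneous. By \eqref{eq:sub}, $DQ(f)=2L_f$ wherever $Q$ is differentiable, thus almost everywhere.

Fix an auxiliary inner product $f\cdot g$ on $A$, with standard Gaussian measure $\gamma$. The map $\bar Q(k):=\int Q(f+k)\,d\gamma(f)$ is smooth. We set
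\[
g\circ h:=\tfrac12D^2\bar Q(0)[g,h]=\int(f\cdot g)\,L_fh\;d\gamma(f),
\]
where one derivative has been put on $Q$ and the other on the Gaussian density. The first expression is symmetric. The second shows that $M_g\in\mathfrak g$ and $M_g1=\int(f\cdot g)f\,d\gamma(f)=g$.

By \eqref{eq:Q}, $8\big((g\circ g)(x)-g(x)^2\big)$ is the integral of the Gaussian density against the distribution $\partial_g^2s_x$. This distribution is a nonnegative measure, since $s_x$ is convex. If the integral vanishes, the measure is zero. Then the continuous function $s_x$ is affine on every line with direction $g$. Since $s_x(tg)=t^2s_x(g)$, this forces $s_x(g)=0$.
\end{proof}

The next lemma does not refer to the metric, and will be used again in Section~\ref{sec:infinite}. Once the inner product has been found, the derivation of the Jordan identity is the one from the proof of the Koecher--Vinberg theorem \cite[Section~III.3]{FK}.

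\begin{lem}\label{lem:jordan}
Let $X$ be a compact connected space, and let $A\subset C(X)$ be finite-dimensional, contain $1$ and separate points. Regard $X$ as a subset of $A^*$, and suppose that all its points are extremal in $\operatorname{conv}X$. Let $\circ$ be a commutative bilinear product on $A$ with unit $1$ that satisfies \eqref{eq:hyp}, with $\mathfrak g$ as in \eqref{eq:g}. Then $(A,\circ)$ is a simple Euclidean Jordan algebra with cone of squares $A_+$, and the trace form identifies $X$ with the set of primitive idempotents.
\end{lem}

\begin{proof}
The automorphisms of $A_+$ that fix $1$ preserve the supremum norm. They form a compact group with Lie algebra $\mathfrak k=\{D\in\mathfrak g:D1=0\}$. By averaging over this group we find a linear functional $\tau$ that is positive on $A_+\setminus\{0\}$ and satisfies $\tau(Dh)=0$ for $D\in\mathfrak k$, $h\in A$. By \eqref{eq:hyp},
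\[
(f|g):=\tau(f\circ g)
\]
is an inner product. By commutativity, $[M_f,M_g]\in\mathfrak k$. The identity $\tau([M_f,M_g]h)=0$ says that $(f|M_hg)=(g|M_hf)$. So every $M_h$ is symmetric.

Let $D=[M_h,M_k]$, which is skew. The operator $[D,M_f]-M_{Df}$ is symmetric and lies in $\mathfrak k$. It generates a bounded group, so it is zero. Hence $D$ is a derivation, and
\[
0=\tau\big(D(f\circ(f\circ f))\big)=3\,(Df\,|\,f\circ f).
\]
The expression $([M_f,M_g]h|k)=(g\circ h|f\circ k)-(f\circ h|g\circ k)$ is unchanged when the pairs $(f,g)$ and $(h,k)$ are exchanged. Therefore $([M_f,M_{f\circ f}]h|k)=(Df|f\circ f)=0$, and $A$ is a Euclidean Jordan algebra.

Squares lie in $A_+$ by \eqref{eq:hyp}. Conversely, let $f=\sum_i\lambda_ie_i\in A_+$ be a spectral decomposition. Then $\lambda_ie_i=\lim_{t\to\infty}e^{-t}e^{tM_{e_i}}f\in A_+$, so $\lambda_i\ge0$ and $f$ is a square.

The set $\operatorname{conv}X$ consists of the functionals that are nonnegative on $A_+$ and equal to one at $1$. By self-duality, the trace form identifies it with the set of squares of trace one. Comparing extremal points identifies $X$ with the primitive idempotents. As $X$ is connected, there is only one simple summand.
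\end{proof}

\subsection{Identification of the metric}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Assume (a). Since $\B\subset\Ext(B)$, Lemma~\ref{lem:jordan} applies to $X=\B$ and the product of Lemma~\ref{lem:average}. We identify $\V$ with $A$ by the trace form, so that $f(x)=\tr(f\circ x)$. It remains to prove $d=d_0$.

We claim that $Q(f)=f\circ f$. Write $f=\sum_i\lambda_ie_i$ with orthogonal $e_i\in\B$. Then $(f\circ f)(e_i)=\lambda_i^2=f(e_i)^2$, so $\lip f(e_i)=0$ by Lemma~\ref{lem:average}. By \eqref{eq:Q},
\[
Q(f+sg)(e_i)=\lambda_i^2+2s\lambda_ig(e_i)+O(s^2),
\]
and \eqref{eq:sub} gives $L_fg(e_i)=\lambda_ig(e_i)=M_fg(e_i)$ for all $g\in A$. The operator $D:=L_f-M_f$ lies in $\mathfrak g$ and annihilates $1$. By Subsection~\ref{sub:jordan} it is skew for the trace form. We have just seen that $\tr(Dg\circ e_i)=0$ for all $g$. Hence $De_i=0$ for all $i$, and $Df=0$, as claimed.

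Now fix $y\in\B$ and let $\varphi(x):=\tr(x\circ y)$. This observable is idempotent, takes values in $[0,1]$, and equals $1$ only at $y$. By the claim and \eqref{eq:Q},
\[
\lip\varphi=|\partial(-\varphi)|=2\sqrt{\varphi(1-\varphi)} .
\]
Thus $\arccos\sqrt\varphi$ is $1$-Lipschitz along unit-speed $d$-geodesics, and $d_0(x,y)\le d(x,y)$.

Conversely, let $\varphi(x)>0$ and follow a particle from $x$ with potential $-\varphi$. By \eqref{eq:one}, $a_t:=\varphi(x_t)$ solves $\dot a=4a(1-a)$, and $|x_t'|=2\sqrt{a_t(1-a_t)}$. So $a_t\to1$, $x_t\to y$, and
\[
d(x,y)\le\int_0^\infty|x_t'|\,dt=\int_{\varphi(x)}^1\frac{da}{2\sqrt{a(1-a)}}=d_0(x,y).
\]
The set $\{\varphi>0\}$ is dense, since $\varphi$ is analytic. By continuity, $d=d_0$.
\end{proof}

\section{The infinite-dimensional case}\label{sec:infinite}

\begin{thm}\label{thm:infinite}
Assume \ref{H1}--\ref{H4} and $\dim\operatorname{span}\B=\infty$. Then the AGF is stably intrinsic if and only if $\B$ generates a simplex.
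\end{thm}

We first deduce this from the following dichotomy, whose proof occupies the rest of the section.

\begin{thm}[A Stone--Weierstrass theorem for $*$]\label{thm:SW}
Let $X$ be a closed connected Riemannian manifold of positive dimension. Let $A\subset C^\infty(X)$ be a linear space that contains $1$ and separates points, and whose differentials span every cotangent space. Suppose that the uniform closure $E$ of $A$ is invariant under the operators $e^{tL_f}$ of \eqref{eq:group}, for all $f\in A$ and $t\in\R$. Then exactly one of the following holds.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $E=C(X)$.
\item $A$ is finite-dimensional, $(A,*)$ is a simple Euclidean Jordan algebra, and $X$ is isometric to its manifold of primitive idempotents.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
One direction is Proposition~\ref{prop:suff}. Suppose that the AGF is stably intrinsic, and let $\eta\ne0$ annihilate $A$. After scaling, $\eta^\pm$ are probability measures with the same barycenter. Approximate them by empirical measures, and run the AGFs with potential $f\in1+\C_0$ and initial weights $1$. In the limit,
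\[
\int e^{-4tL_f}g\,d\eta=0\qquad\text{for all }g\in A,\ t\ge0.
\]
By the Hahn--Banach theorem, $e^{-4tL_f}E\subset E$. Since $L_{f+a}=L_f+a$ for $a\in\R$ and $L_{-f}=-L_f$, this extends to all $f\in A$ and $t\in\R$. As $\dim A=\infty$, Theorem~\ref{thm:SW} gives $E=C(\B)$.
\end{proof}

The idea of the proof of Theorem~\ref{thm:SW} is the following. An infinite-dimensional space contains rapidly oscillating functions. On these, the operators $L_f$ and their commutators act to leading order by multiplication with their symbols. The symbols generate an ordinary commutative algebra of functions on the cosphere bundle, to which the classical Stone--Weierstrass theorem applies.

We work under the hypotheses of Theorem~\ref{thm:SW}. By compactness there are $f_1,\dots,f_N\in A$ such that $\mathbf f=(f_1,\dots,f_N)$ embeds $X$ into $\R^N$. The vector fields $Z_i:=\frac14\nabla f_i$ span every tangent space. Let $G$ be the group generated by the operators $e^{tL_f}$, $f\in A$. Its elements have the form $g\mapsto w\,g(\phi(\cdot))$, with $w>0$ smooth and $\phi$ a diffeomorphism. These diffeomorphisms form a group $\Gamma$. Its orbits are open, so $\Gamma$ acts transitively on $X$.

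Let $y_0$ maximize $|\mathbf f|$, and set
\begin{equation}\label{eq:peak}
h:=-\sum_if_i(y_0)f_i\in A .
\end{equation}
By the Cauchy--Schwarz inequality, $y_0$ is the only minimum point of $h$.

\subsection{Regularization}

Set
\[
E^\infty:=E\cap C^\infty(X),\qquad\NN:=\Big\{\eta\in C^\infty(X):\int g\eta\dvol=0\text{ for all }g\in A\Big\}.
\]

\begin{lem}\label{lem:smooth}
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item A continuous function orthogonal to $\NN$ belongs to $E$.
\item $E^\infty*E^\infty\subset E^\infty$.
\item If the elements of $\NN$ have a common zero, then $E=C(X)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We smooth along the group, as in G\aa rding's construction of smooth vectors. For $a\in\R^N$ write $e^{L_{a\cdot\mathbf f}}g(x)=w(a,x)g(\phi(a,x))$. Since $\partial_{a_i}\phi(0,x)=Z_i(x)$, the map $(a,x)\mapsto(x,\phi(a,x))$ is a submersion for small $|a|$. Let $\chi_\varepsilon$ be a standard mollifier on $\R^N$. For small $\varepsilon$, integration over the fibres of this submersion shows that
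\[
S_\varepsilon:=\int\chi_\varepsilon(a)\,e^{L_{a\cdot\mathbf f}}\,da
\]
has a smooth integral kernel. Moreover $S_\varepsilon E\subset E$, and $S_\varepsilon g\to g$ uniformly for $g\in C(X)$. So if a measure $\eta$ annihilates $E$, then $S_\varepsilon^*\eta$ has a density in $\NN$ and converges weakly* to $\eta$. The Hahn--Banach theorem gives the claim.

(ii) Let $g\in E^\infty$ and $\eta\in\NN$. For $f\in A$, differentiating $e^{tL_f}g$ at $t=0$ gives $f*g\in E$. By commutativity, the formal adjoint $L_g^\top$ satisfies
\[
\int f\,L_g^\top\eta\dvol=\int(f*g)\,\eta\dvol=0 .
\]
Hence $L_g^\top\eta\in\NN$. The left-hand side therefore vanishes for all $f\in E^\infty$, and (i) applies to $f*g$.

(iii) The adjoints of the elements of $G$ preserve $\NN$, so the set of common zeros is $\Gamma$-invariant. If it is not empty, then $\NN=\{0\}$, and (i) applies.
\end{proof}

\subsection{Symbols separate points}

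Let $\mathfrak D$ be the set of operators $P=Z+b$, with $Z$ a smooth vector field and $b\in C^\infty(X)$, that map $E^\infty$ into itself. It is a Lie algebra and is invariant under conjugation by $G$. By Lemma~\ref{lem:smooth} it contains $L_g$ for all $g\in E^\infty$. Hence the set $\mathfrak z$ of the vector fields $Z$ that occur is a $\Gamma$-invariant Lie algebra, which contains $\nabla g$ for all $g\in E^\infty$. We realize the cosphere bundle as the compact set
\[
\Sigma:=\Big\{(x,\xi)\in T^*X:\ \sum_i\xi(Z_i(x))^2=1\Big\}.
\]
The next lemma is where the term $fg$ of the product, that is, the evolution of the weights, is essential.

\begin{lem}\label{lem:separate}
Let $\xi\in T_x^*X$ and $\zeta\in T^*_yX$ be nonzero. If $\xi(Z(x))=\zeta(Z(y))$ for all $Z\in\mathfrak z$, then $x=y$.
\end{lem}

\begin{proof}
Let $\Lambda\subset X\times X$ be the set of pairs $(x,y)$ that admit such covectors. It is invariant under the diagonal action of $\Gamma$, because $\mathfrak z$ is invariant. Since $Z_i\in\mathfrak z$, one common factor scales both covectors into $\Sigma$. So $\Lambda$ is closed.

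Suppose that $(x,y)\in\Lambda$ with $x\ne y$. By transitivity we may assume $y=y_0$, so that $h(x)>h(y)$ for the function $h$ in \eqref{eq:peak}. The flow of $\nabla h$ belongs to $\Gamma$ and fixes $y$. The forward orbit of $x$ accumulates at a critical point of $h$ whose value is at least $h(x)$. Replacing $x$ by this point, we have
\[
(x,y)\in\Lambda,\qquad\nabla h(x)=0,\qquad\nabla h(y)=0,\qquad h(x)>h(y).
\]
Let $\xi,\zeta$ be corresponding covectors. Choose $f\in A$ with $\xi(\nabla f(x))\neq0$, and consider
\[
Z:=\nabla(h*f)-\tfrac14[\nabla f,\nabla h]\in\mathfrak z .
\]
At a critical point of $h$ we have
\[
\nabla(h*f)=h\nabla f+\tfrac14\nabla^2h\,\nabla f,\qquad[\nabla f,\nabla h]=\nabla^2h\,\nabla f,
\]
and so $Z=h\nabla f$ there. It follows that
\[
h(x)\,\xi(\nabla f(x))=h(y)\,\zeta(\nabla f(y))=h(y)\,\xi(\nabla f(x)),
\]
which contradicts $h(x)>h(y)$.
\end{proof}

\subsection{Defect measures and proof of the dichotomy}

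We use the microlocal defect measures of G\'erard \cite{Ge} and Tartar \cite{T} in the following form. Let $s\ge1$ be an integer, and let $g_j\rightharpoonup0$ in the real Sobolev space $H^s(X)$, with $\|g_j\|_{H^s}=1$. Then there are a subsequence and a nonzero finite positive measure $m$ on $\Sigma$ such that
\begin{equation}\label{eq:defect}
\int(Pg_j)(P'g_j)\dvol\longrightarrow\int_\Sigma\sigma_P\,\sigma_{P'}\,dm
\end{equation}
for all differential operators $P,P'$ of order $s$ with smooth real coefficients. Here $\sigma_P$ is the principal symbol of degree $s$, normalized by $\sigma_{Z+b}(x,\xi)=\xi(Z(x))$. This is the usual $L^2$ statement, applied to $(1-\Delta)^{s/2}g_j$.

\begin{proof}[Proof of Theorem~\ref{thm:SW}]
Let first $\dim A<\infty$. Then $E=A$ is closed under $*$, and this product satisfies \eqref{eq:hyp}. Applying $G$ to $h-h(y_0)$ gives, for each point of $X$, an element of $A_+$ that vanishes only there. So all points are extremal, and Lemma~\ref{lem:jordan} applies. The resulting diffeomorphism $X\to\mathcal P$ is an isometry, because by \eqref{eq:star} both metrics satisfy $|df|^2=4(f*f-f^2)$ for all $f\in A$. This is case (ii).

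Let now $\dim A=\infty$, and fix $k\ge1$. Choose a sequence $g_j\in A$ that is orthonormal in $H^{k+1}(X)$, and let $m_k$ be a measure as in \eqref{eq:defect}. Take $P_1,\dots,P_{2k}\in\mathfrak D$, and put $P=P_1\cdots P_k$ and $P'=P_{k+1}\cdots P_{2k}$. By Lemma~\ref{lem:smooth}, for every $\eta\in\NN$,
\[
0=\int(Pg_j)*(P'g_j)\,\eta\dvol=\int\Big[(Pg_j)(P'g_j)+\tfrac14\langle\nabla Pg_j,\nabla P'g_j\rangle\Big]\eta\dvol .
\]
The first term tends to zero by Rellich's theorem. By a partition of unity, the second is a finite sum of integrals as in \eqref{eq:defect}. Let $\rho_k$ be the probability measure on $\Sigma$ proportional to $|\xi|^2m_k$. In the limit we obtain, for $l=k$,
\begin{equation}\label{eq:moments}
\int_\Sigma\eta(x)\,\sigma_{P_1}\cdots\sigma_{P_{2l}}\,d\rho_k=0\qquad\text{for all }\eta\in\NN,\ P_1,\dots,P_{2l}\in\mathfrak D .
\end{equation}
Since $\sum_i\sigma_{L_{f_i}}^2=1$ on $\Sigma$, \eqref{eq:moments} also holds for $0\le l\le k$. Let $\rho$ be a weak* limit point of $(\rho_k)$. It is a probability measure, and satisfies \eqref{eq:moments} for all $l\ge0$.

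The products of an even number of symbols span a unital algebra $\mathcal S\subset C(\Sigma)$. Suppose that $\mathcal S$ does not separate $(x,\xi)$ from $(y,\zeta)$. Then the linear functionals $Z\mapsto\xi(Z(x))$ and $Z\mapsto\zeta(Z(y))$ on $\mathfrak z$ have the same square, so they agree up to a sign. By Lemma~\ref{lem:separate}, $x=y$. The classical Stone--Weierstrass theorem now shows that the closure of $\mathcal S$ contains every continuous function of $x$ alone. In particular it contains each $\eta\in\NN$, and so
\[
\int_\Sigma\eta(x)^2\,d\rho=0\qquad\text{for all }\eta\in\NN .
\]
Thus the elements of $\NN$ have a common zero. By Lemma~\ref{lem:smooth}, we are in case (i).
\end{proof}

\section{Examples}\label{sec:examples}

\noindent\textbf{Measures and matrices.} For the total variation norm and positive Dirac masses on a closed manifold, the AGF is stably intrinsic for every Riemannian metric. For the nuclear norm on symmetric $r\times r$ matrices and $\B=\{vv^\top:|v|=1\}$, it is intrinsic for exactly one metric, $d=\arccos|v\cdot\tilde v|$. In particular, any change of the relative learning rates of weights and directions destroys the property.

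\medskip
\noindent\textbf{Matrix-valued measures.} One might expect the two mechanisms to combine for positive semidefinite matrix-valued measures on a closed connected manifold $Y$ of positive dimension. The atoms $vv^\top\delta_y$ form the manifold $Y\times\R P^{r-1}$. For $r\ge2$ they do not generate a simplex. By Theorem~\ref{thm:infinite}, no smooth Riemannian metric makes this AGF stably intrinsic.

\medskip
\noindent\textbf{Tensors.} For the nuclear norm on symmetric tensors of order $2k$ over $\R^r$, $r\ge2$, let $\B=\{v^{\otimes2k}:|v|=1\}$. This set is homeomorphic to $\R P^{r-1}$, and its span has dimension $\binom{r+2k-1}{2k}$. The simple Jordan algebra with this manifold of idempotents has dimension $\binom{r+1}{2}$. So for $k\ge2$ no metric satisfying \ref{H1} and \ref{H3} gives an intrinsic flow.

\medskip
\noindent\textbf{Non-positive curvature.} Uniqueness of AGFs is obtained in \cite{ACZ} when $(\B,d)$ has global non-positive curvature. Such spaces are contractible, whereas closed manifolds of positive dimension are not. By Theorem~\ref{thm:finite}, in finite dimensions that hypothesis excludes intrinsic flows.

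\medskip
\noindent\textbf{One-dimensional BV functions.} Our classification does not cover atom sets with infinite-dimensional span that have a boundary or are not smooth, and we leave that case open. A particular instance can often be decided by hand. For the BV seminorm with zero boundary values, as in \cite[Section~6.2]{ACZ}, let $\B=\{\frac12\mathbf 1_{[a,b]}:a\in I,\ b\in I'\}$, where $I,I'$ are disjoint compact intervals with $I$ to the left of $I'$. Suppose that $\C_0$ contains the smooth functions, and fix $a\ne a'$ in $I$ and $b\ne b'$ in $I'$. For smooth $\Psi$, the function $f(\frac12\mathbf 1_{[s,s']})=1+\Psi(s')-\Psi(s)$ is a potential. Take $\Psi=0$ near $a,a',b$ and $\Psi=1$ near $b'$. By \eqref{eq:one}, atoms with these endpoints do not move, whatever the metric. We obtain two AGFs with
\[
4u_t=e^{-4t}\mathbf 1_{[a,b]}+e^{-8t}\mathbf 1_{[a',b']},\qquad
4\tilde u_t=e^{-8t}\mathbf 1_{[a,b']}+e^{-4t}\mathbf 1_{[a',b]} .
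\]
They agree at $t=0$, and have different jumps at $a$ for every $t>0$.

\appendix
\section{Proof of Lemma~\ref{lem:one}}\label{app}

Near a point $z=(c,x)$ with $c>0$ we have
\begin{align*}
d_\Omega^2(z,\tilde z)&=(1+o(1))\big(|c-\tilde c|^2+\omega(c)^2d^2(x,\tilde x)\big),\\
\hat f(z)-\hat f(\tilde z)&=2cf(x)(c-\tilde c)+c^2\big(f(x)-f(\tilde x)\big)+o(d_\Omega(z,\tilde z)).
\end{align*}
The Cauchy--Schwarz inequality, in which equality can be arranged by the choice of $\tilde c$, gives
\[
|\partial\hat f|^2=4c^2f^2+c^4\omega^{-2}|\partial f|^2,
\]
and likewise for $\lip$. At $c=0$ both $|\partial\hat f|$ and $\lip\hat f$ vanish. This proves \eqref{eq:slope}.

Along a curve of maximal slope, $|\dot c|\le|z'|=|\partial\hat f|\le Cc$. So either $c\equiv0$ and the curve is constant, or $c$ never vanishes. In the second case $|z'|^2=\dot c^2+\omega^2|x'|^2$, and \eqref{eq:cms} gives
\[
0=(\dot c+2cf)^2+\Big(\omega|x'|-\frac{c^2}{\omega}|\partial f|\Big)^2+2c^2\Big(\tfrac d{dt}f(x_t)+|\partial f|\,|x'|\Big).
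\]
All three terms are nonnegative almost everywhere, which proves \eqref{eq:one}.

For existence we use \cite[Proposition~2.2.3, Theorem~2.3.3 and Corollary~2.4.10]{AGS}. Consider a continuous, geodesically $\lambda$-convex function with at most quadratic growth on a proper geodesic space. By these results its slope is a lower semicontinuous strong upper gradient, and curves of maximal slope start from every point.

The cone is proper. Two of its points are joined either by a segment in the flat sector over a geodesic of $\B$, or by a path through the vertex; see \cite[Proposition~I.5.10]{BH}. In a sector, $\hat f=r^2\psi(\vartheta)$ in polar coordinates. The entries of its Hessian in the polar frame are $2\psi$, $\psi'$ and $2\psi+\psi''$, and they are bounded by \ref{H3}. On a path through the vertex, $\hat f$ equals $s^2f(x)$ for $s\ge0$ and $s^2f(\tilde x)$ for $s\le0$. Hence $\hat f$ is $\lambda$-convex for some $\lambda\in\R$.

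For the product metric, \ref{H3} shows that $\hat f$ is $\lambda(L)$-convex on $[0,L]\times\B$. If $L>c_0e^{2T\|f\|_\infty}$, then by \eqref{eq:one} the resulting curve does not reach $c=L$ up to time $T$. It is therefore a curve of maximal slope in $\Omega$. \qed

\end{document}
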